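# Darcy inference at degenerate critical points: reduction to the center manifold, and exact rates in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear functional of a conductivity is estimated from its Darcy potential observed in white noise. The source is positive, the conductivity is known outside a compact neighborhood $K$ of a critical point, and the weight of the functional is nonzero at that point.

Suppose first that the point is a local minimum and an isolated critical point, with $K$ in its basin. We prove that the linearized problem of smoothness $s$ reduces, up to a factor $N^{o(1)}$, to a problem of smoothness zero on the center manifold. The positive Hessian eigenvalues enter only through an explicit number $D_H$. At a nondegenerate minimum the exponent is $(2s+D_H)/(4s+8)$. At a minimum of corank one and order $p$, the deficit $4-D_H$ is multiplied by $1-1/(2p)$. The lower bounds also hold in the nonlinear experiment when $s>d/2+1$.

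In the plane we obtain the exact order at every critical point of type $x^2\pm y^p$, $p\ge3$. For small $K$ the risk is of order $N^{-(2s+1+3/(2p))/(4s+8)}$. This holds in the linearized experiment for all $s\ge0$, and in the nonlinear experiment on small fixed balls for $s>p+4$.

**Keywords.** Darcy problem, minimax lower bound, center manifold, degenerate critical point, Milnor number.
**MSC 2020.** Primary 62G20, 62C20. Secondary 35R30, 37G05.

## 1 Introduction

### 1.1 The question

What does a degenerate critical point of the potential cost when we estimate an average of the conductivity? Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and let $g,f_0\in C^\infty(\overline\Omega)$ be strictly positive. Write $L_f=\operatorname{div}(f\nabla)$, let $u_f$ solve $L_fu_f=g$ with zero boundary values, and put $u_0=u_{f_0}$ and $b=\nabla u_0$.

Fix an interior critical point $z_0$ of $u_0$, a compact set $K\subset\Omega$ with $z_0\in\operatorname{int}K$, and $\psi\in C_c^\infty(\Omega)$ with $\psi(z_0)\ne0$. The target is $\langle h,\psi\rangle$, with $h$ in

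$$\mathcal H_s(K,\eta)=\{h:\ \operatorname{supp}h\subset K,\ \|h\|_{H^s}\le\eta\}.$$

The noise is Gaussian and white, of level $N^{-1/2}$. The mean is $u_{f_0+h}$ in the nonlinear experiment and $Ah=-L_{f_0}^{-1}\operatorname{div}(hb)$ in the linearized one. The minimax mean absolute errors are $\mathcal R_N^{\rm nl}$ and $\mathcal R_N$. The Hessian $H=D^2u_0(z_0)$ has trace $g(z_0)/f_0(z_0)>0$, so it may be singular but cannot vanish.

Nickl and Paternain [5] showed that a transport equation can obstruct root-$N$ estimation. Liu, Chang and Hu [4] found the linearized rate on full Sobolev balls when the only critical point is a nondegenerate minimum. They left open both degenerate critical points and interior support at anisotropic minima.

The closest work on these two problems is Schubr [8]. It proves, among other results, the following.

- At a nondegenerate minimum, a spectral condition decides whether the interior-support rate is $N^{-1/2}$ (Theorem 3). Below that threshold the exponent is found when $d\le3$ and $\operatorname{tr}H\le4\lambda_{\min}(H)$ (Theorem 26). For other anisotropic Hessians there is an upper bound (Theorem 7).
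- At the radial minimum $|x|^p/p$, with $p\ge4$ even and $d<2p$, the rate is $N^{-(2s+d)/(4s+4p)}$. This holds in the linearized experiment, and in the nonlinear one for sufficiently smooth radial conductivities (Theorems 8 and 9).

The source in the radial model vanishes at the minimum, and the exponent tends to zero as $p\to\infty$. To our knowledge, no sharp rate has been published at a degenerate critical point with positive source. There the flow has both exponential and subexponential directions.

### 1.2 Main results

**Minima in any dimension (Part I).** Let $z_0$ be a local minimum and an isolated critical point, with $K$ in its basin. Theorem 1 states that

$$N\mathcal R_N^2=N^{o(1)}\,F\big(N^{(4-D_H)/(2s+4)}\big).$$

Here $D_H\in[1,4]$ is given by a triangular recursion in the positive eigenvalues of $H$. The function $F$ is the variational form of $t\mapsto t\mathcal R_t^2$ for the flow on the center manifold at smoothness zero, whatever the value of $s$. Corollary 2 draws three consequences.

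1. No such minimum, however flat, has exponent below $(2s+1)/(4s+8)$, and this value occurs. The collapse seen in the radial model is therefore impossible with a positive source.
2. Every nondegenerate minimum has exponent $(2s+D_H)/(4s+8)$, including those with resonant eigenvalues. For $d\le3$, the hypothesis of [8, Theorem 26] is necessary for its exponent.
3. At corank one and order $p$, the exponent is $(2s+D)/(4s+8)$ with $4-D=(4-D_H)(1-\frac1{2p})$.

These statements concern the linearized experiment. In the nonlinear experiment Part I gives the lower bounds only.

**The plane (Part II).** With a positive source, a degenerate planar critical point of finite multiplicity has type $x^2\pm y^p$, where $p-1\ge2$ is the Milnor number. It may be a minimum, a saddle or a saddle-node. For small $K$, Theorem 10 gives the exact order of the risk, with $D=1+3/(2p)$. For $s>p+4$ it gives the same order in the nonlinear experiment on small fixed balls, with no symmetry assumption.

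### 1.3 Mechanism and organization

The exponential directions allow a thin layer of conductivity to be hidden along the center manifold. The Sobolev norm of this layer is spent on its thinness, so its profile along the manifold is effectively constrained only in $L^2$. The center flow then acts on that profile. This explains why smoothness zero appears and why the two effects compose.

| critical point | effective dimension $D$ | accuracy |
|---|---|---|
| nondegenerate minimum | $D_H$ | exponent |
| minimum of corank one and order $p$ | $4-(4-D_H)(1-\frac1{2p})$ | exponent |
| isolated minimum with flat residual part | $D_H$ | exponent |
| planar type $x^2\pm y^p$, $p\ge3$ | $1+\frac3{2p}$ | exact order |

The upper bounds extend the box certificates of [8, §16]. The lower bound of Part I removes the eigenspaces one at a time, fastest first, as in the qualitative argument of [8, Lemma 5]. To make this quantitative we add random kicks to the backward flow and switch them off at different times in different eigenspaces.

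Sections 2–7 form Part I and Sections 8–11 form Part II.

# Part I. Reduction to the center manifold

## 2 Setting and results

In this part $z_0$ is a local minimum of $u_0$ and an isolated critical point. It is then asymptotically stable for the flow $X_t$ of $-b$. We assume that $K$ lies in its basin: trajectories from $K$ stay in $\Omega$ and converge to $z_0$.

Let $k=\dim\ker H$. Let $\lambda_1<\dots<\lambda_J$ be the positive eigenvalues of $H$, with multiplicities $m_j$, and put $Q_l=\sum_{j\le l}m_j\lambda_j$. If $Q_l\ge4\lambda_l$ for some $l$, set $D_H=4$. Otherwise define $n_1,\dots,n_J$ successively, and then $D_H$, by

$$\sum_{j\le l}n_j\max\{\lambda_j,\,Q_l/4\}=Q_l\quad(1\le l\le J),\qquad D_H=\sum_{j=1}^Jn_j.\tag{1}$$

A Hessian of rank one has $D_H=1$. One of rank two, with eigenvalue ratio $\varrho\le1$, has $D_H=\min\{2,(7+3\varrho)/4\}$.

A center manifold is a locally invariant graph over $\ker H\cong\mathbb R^k$, tangent to $\ker H$ at $z_0$. Such manifolds exist with any finite smoothness [2]. Fix one that is sufficiently smooth, depending on $s$ and $H$. Let $c(y)$ and $\psi_c(y)$ be the restrictions of $b$ and $\psi$ to it, in the coordinate $y\in\mathbb R^k$. For a small neighborhood $B$ of $0$, put

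$$F(t)=\inf_{w\in H^2(B)}\Big\{\|w\|_{H^2(B)}^2+t\,\|\psi_c-c\cdot\nabla w\|_{L^2(B)}^2\Big\},\qquad t\ge1.\tag{2}$$

Then $1\lesssim F(t)\lesssim t$. If $k=0$, then $B$ is a point and $F(t)=t\psi(z_0)^2$.

**Theorem 1.** *Under the assumptions of this section, for every $s\ge0$ and $\eta>0$,*

$$N\mathcal R_N^2=N^{o(1)}\,F\big(N^{(4-D_H)/(2s+4)}\big).$$

*If $s>d/2+1$ and $\eta$ is small, then $\mathcal R_N^{\rm nl}\gtrsim\mathcal R_N$.*

By the splitting lemma, $u_0=u_0(z_0)+|x|^2+U(y)$ in suitable smooth coordinates, with $y\in\mathbb R^k$ and $U=O(|y|^3)$. We call $U$ the residual part. Write $e(D)=(2s+D)/(4s+8)$.

**Corollary 2.** *Keep the assumptions of Theorem 1.*

*(a) One has $\mathcal R_N\le N^{-e(D_H)+o(1)}$. Equality holds if $k=0$, or if $U$ vanishes to infinite order.*

*(b) Let $k\ge1$ and $U=O(|y|^p)$ for an integer $p\ge3$. Then*

$$\mathcal R_N\ge N^{-e(D)+o(1)},\qquad 4-D=(4-D_H)\Big(1-\frac k{2p}\Big)_+.$$

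*Equality holds if $k=1$ and $U$ vanishes to order exactly $p$. It also holds if $p$ is even and, in orthonormal coordinates near $z_0$, $u_0-u_0(z_0)$ is a positive definite quadratic form in $x$ plus $|y|^p/p$.*

*(c) If $k=0$ and $d\le3$, then $D_H=d$ if and only if $\operatorname{tr}H\le4\lambda_1$.*

## 3 Certificates and a balanced box

Following [8], we call $w$ a certificate and $r=\psi-b\cdot\nabla w$ its defect. The first lemma is the usual duality for the modulus of continuity [1]. It does not use the type of the critical point. Put

$$\omega_N=\sup\{\langle h,\psi\rangle:\ \operatorname{supp}h\subset K,\ \|h\|_{H^s}^2+N\|Ah\|_2^2\le1\}.$$

**Lemma 3.**

*(a) Every $w\in H^2\cap H_0^1(\Omega)$ gives $\mathcal R_N\lesssim\sup_{h\in\mathcal H_s(K,1)}|\langle h,r\rangle|+N^{-1/2}\|w\|_{H^2}$.*

*(b) Some such $w$ satisfies $\|w\|_{H^2}\lesssim\sqrt N\,\omega_N$ and $|\langle h,r\rangle|\le\omega_N\|h\|_{H^s}$ for all $h$ supported in $K$.*

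*(c) One has $\mathcal R_N\asymp\omega_N\gtrsim N^{-1/2}$. If $s>d/2+1$ and $\eta$ is small, then $\mathcal R_N^{\rm nl}\gtrsim\omega_N$.*

*Proof.* We have $\langle Ah,L_{f_0}w\rangle=\langle h,b\cdot\nabla w\rangle$, so testing the data against $L_{f_0}w$ gives (a).

Apply the Hahn–Banach and Riesz theorems to the functional $(h,\sqrt NAh)\mapsto\langle h,\psi\rangle$. This gives $\langle h,\psi\rangle=(h,h_1)_{H^s}+\langle Ah,h_2\rangle$ with $\|h_1\|_{H^s}\le\omega_N$ and $\|h_2\|_2\le\sqrt N\omega_N$. Then $w=L_{f_0}^{-1}h_2$ proves (b), and $\mathcal R_N\lesssim\omega_N$ follows.

The two-point bound [10, Chapter 2] gives $\mathcal R_N\gtrsim\omega_N$. One fixed direction gives $\omega_N\gtrsim N^{-1/2}$. The nonlinear bound follows as in [8, Lemma 25]. For $f=f_0+h$ we have $u_f-u_0=L_f^{-1}L_{f_0}Ah$, and $L_f^{-1}L_{f_0}$ is uniformly bounded on $L^2$ by $H^2$ regularity and duality. □

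Certificates can be moved along the flow. Put $\mathcal T_tw=w\circ X_t+\int_0^t\psi\circ X_{t'}\,dt'$. Since $b\cdot\nabla(G\circ X_t)=-\partial_t(G\circ X_t)$,

$$\mathcal T_tw\ \text{ has defect }\ r\circ X_t,\qquad\int_0^1\mathcal T_tw\,dt\ \text{ has defect }\ \int_0^1r\circ X_t\,dt=\mathcal T_1w-w.\tag{3}$$

A fixed time of the flow carries a neighborhood of $K$ into any given neighborhood of $z_0$. It therefore suffices to construct certificates near $z_0$, apply $\mathcal T_t$, and cut off outside $K$. We use the same notation on the center manifold, where (3) shows that the order of $F$ does not depend on $B$.

**Lemma 4.** *Suppose $Q_l<4\lambda_l$ for all $l$. There are $\tau_1>\dots>\tau_J>0$ with $\lambda_j\tau_j\le\lambda_J\tau_J=1$ and $\sum_jm_j\lambda_j\tau_j=D_H$ such that, for every $i$,*

$$\max_{0\le t\le\tau_i}\Big\{4\lambda_i(\tau_i-t)-\sum_jm_j\lambda_j(\tau_j-t)_+\Big\}=4-D_H.\tag{4}$$

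*Moreover $1\le D_H<4$.*

*Proof.* Write $\tau_j=\sum_{l\ge j}\gamma_l$ with $\gamma_l\ge0$, and put $\tau_{J+1}=0$. The function in (4) is concave. It equals $-\sum_{l<i}Q_l\gamma_l$ at $t=\tau_i$, and it has slope $Q_l-4\lambda_i$ on $(\tau_{l+1},\tau_l)$. Its maximum is therefore $\sum_la_{il}\gamma_l$, where

$$a_{il}=-Q_l\quad(l<i),\qquad a_{il}=(4\lambda_i-Q_l)_+\quad(l\ge i).$$

Rows $i$ and $i+1$ give the same value exactly when

$$4\lambda_i\gamma_i=\sum_{l>i}(a_{i+1,l}-a_{il})\gamma_l.$$

Solve this downward from $\gamma_J=1/\lambda_J$. The coefficients are nonnegative and the one with $l=i+1$ is positive, so every $\gamma_i$ is positive.

Put $S=\sum_lQ_l\gamma_l=\sum_jm_j\lambda_j\tau_j$, so that $S\ge1$. Row $J$ shows that the common value is $4-S$, and row $1$ shows that it is positive. Taking $t=0$ in row $i$ gives $\lambda_i\tau_i\le1$.

Finally, (1) says that $\sum_in_i(a_{il}+Q_l)=4Q_l$ for each $l$. Multiplying by $\gamma_l$ and summing gives $4\sum_in_i=4S$. □

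## 4 The flow near the center manifold

**Lemma 5.** *For each $\nu$, and a sufficiently smooth center manifold, there is a $C^\nu$ chart $(x_1,\dots,x_J,y)$ with $x_j\in\mathbb R^{m_j}$ in which that manifold is $\{x=0\}$ and $b$ is the field*

$$\dot x_j=A_j(y)x_j+P_j(x_1,\dots,x_{j-1};y),\qquad\dot y=c(y).\tag{5}$$

*Here $A_j(0)=\lambda_jI$ and $Dc(0)=0$. Each $P_j$ is a polynomial in $x$ whose monomials have weight $\lambda_j$ when $x_i$ has weight $\lambda_i$. All coefficients are $C^\nu$.*

Without resonances this is Takens' theorem [9]. The general case belongs to the Belitskii–Samovol theory (see [3]). We recall the argument.

*Proof.* Straighten the center manifold, so that $\dot x=A(y)x+O(|x|^2)$ and $\dot y=c(y)+O(|x|)$. The linear system $\dot x=A(y)x$, $\dot y=c(y)$ acts on pairs consisting of a point $y$ and an $m_j$-plane. At $y=0$ and the $j$th eigenspace, the directions along the Grassmannian have eigenvalues $\lambda_i-\lambda_j\ne0$. A center manifold of this action is an invariant field of planes. Frames for these planes make $A$ block diagonal.

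Now normalize the terms of degrees $1,\dots,M$ in $x$ in turn. Consider terms of degree $\alpha_i$ in each block $x_i$. Removing them from one equation requires a solution $\beta(y)$ of

$$c\cdot\nabla\beta+\Lambda(y)\beta=\beta_0(y).$$

Here $\Lambda(0)$ is the scalar $\alpha\cdot\lambda-\lambda_j$ for the $x_j$ equation, and $\alpha\cdot\lambda$ for the $y$ equation. If this scalar is nonzero, a center manifold of $\dot y=c$, $\dot\beta=\beta_0-\Lambda\beta$ is the graph of a solution. Each step loses finitely many derivatives. We arrive at (5) plus a remainder $O(|x|^{M+1})$.

Let $\widehat X_t$ be the backward flow of (5), with its nonlinear part cut off near $0$. As in [8, §7], consider $\widehat X_{-t}\circ X_t$. Along $X_t$ we have $|x|\lesssim e^{-\lambda_1t/2}$. Hence the $t$-derivative of this composition has $C^\nu$ norm $O(e^{Ct-(M-\nu)\lambda_1t/2})$, where $C$ depends only on $\nu$ and $\lambda_J$. For large $M$ the limit exists in $C^\nu$. It is tangent to the identity along $\{x=0\}$ and conjugates the two flows. □

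Take $\nu\ge s+4$. Let $O$ be a small ball in the $x$ variables, and let $B$ be a small sublevel neighborhood of $0$ for $u_0$ on the center manifold. We choose them so that the closure of $O\times B$ lies in $\operatorname{int}K$, and so that $X_t$ preserves $O\times B$ and contracts its $x$-fibers by $e^{-\lambda_1t/2}$. Let $\varphi_t$ be the flow of $-c$. Put

$$\epsilon=N^{-1/(2s+4)},\qquad T=\log(1/\epsilon),\qquad E=\epsilon^{-(4-D_H)}.$$

We write $a\lessapprox a'$ for $a\le e^{o(T)}a'$, uniformly over $y\in B$ and over times of size $O(T)$.

Since $\varphi_t\to0$ uniformly on $B$, we have $Dc\circ\varphi_t\to0$ and $A_j\circ\varphi_t\to\lambda_jI$ uniformly. Let $M_j(t,t')$ be the propagator of $\dot x=-A_j(\varphi_ty)x$. The variational equations give

$$\|\varphi_t\|_{C^\nu(B)}+\|(D\varphi_t)^{-1}\|_\infty+\big\|\big(e^{\lambda_j(t-t')}M_j(t,t')\big)^{\pm1}\big\|_{C^\nu(B)}\lessapprox1.\tag{6}$$

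**The kicked flow.** Let $1\le\sigma_1\le\dots\le\sigma_J\le t$ be integers of size $O(T)$. Start in $\frac12O\times B$ and follow $X$. At each integer time $1,\dots,\sigma_j$, add to $x_j$ an independent random vector with a fixed smooth even density. The support of this density is so small that the state stays in $\frac12O\times B$.

Let $Z_t^\sigma$ be the state at time $t$, including any kicks at that time. Put

$$\rho_j=e^{-\lambda_j(t-\sigma_j)},\qquad\mathcal V=\prod_j\rho_j^{m_j},\qquad x/\rho=(x_j/\rho_j)_j.$$

**Lemma 6.**

*(a) Consider the flow without kicks. Let $\sigma_1\le\dots\le\sigma_J$ be real numbers of size $O(T)$, and put $\rho_j(t)=e^{-\lambda_j(t-\sigma_j)}$. The map $x(0)/\rho(0)\mapsto x(t)/\rho(t)$ fixes $0$. This map and its inverse are polynomials of bounded degree, with coefficients $\lessapprox1$ in $C^\nu(B)$.*

*(b) For the kicked flow started over $y$, the $x$-component of $Z_t^\sigma$ has density $\mathcal V^{-1}q(x/\rho,y)$. Here $\|q\|_{C^\nu}\lessapprox1$, and $|x/\rho|\lessapprox1$ on the support. The bounds are uniform in the starting point. They persist if one further kick, of at most the usual size, is applied to $x_i$ at time $\sigma_i+1\le t$.*

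*Proof.* Put $\xi_j(t')=e^{\lambda_jt_j(t')}x_j(t')$, where $t_j(t')$ is $t'-\sigma_j$ in (a) and $(t'-\sigma_j)_+$ in (b). In both cases $t_1\ge\dots\ge t_J$. In the equation for $\xi_j$, a monomial of $P_j$ with block degrees $\alpha_i$ is multiplied by

$$\exp\Big(-\sum_{i<j}\alpha_i\lambda_i(t_i-t_j)\Big)\le1.$$

In (a), let $\zeta_j=\xi_j(0)$. In (b), let $\zeta_j$ be the kick in $x_j$ at time $\sigma_j$, and condition on all other kicks. Variation of constants, one block at a time, gives

$$\xi_j(t)=\Xi_j\zeta_j+\text{a polynomial of bounded degree in }\zeta_1,\dots,\zeta_{j-1}.$$

The matrix $\Xi_j$ is one of the normalized propagators in (6). Hence $\Xi_j^{\pm1}$ and all coefficients are $\lessapprox1$ in $C^\nu(B)$. A triangular map of this form has an inverse of the same form, which proves (a). For (b), push the density of $\zeta$ forward by this map and average over the other kicks. □

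By (6) and Lemma 6(a) with $\sigma=0$, the integral $w_0=\int_0^\infty(\psi-\psi_c)\circ X_t\,dt$ converges in $C^2(O\times B)$. It satisfies $b\cdot\nabla w_0=\psi-\psi_c$. We may therefore replace $\psi$ by $\psi_c(y)$ in the chart, changing certificates by a fixed function and leaving defects unchanged.

## 5 The lower bound

If $D_H=4$, the lower bound in Theorem 1 follows from Lemma 3(c). Assume $D_H<4$. We turn the certificate $w$ of Lemma 3(b) into a competitor in (2). Put $\Theta=\omega_N\epsilon^{-s-D_H/2}$, so that

$$1+\|w\|_{H^2}\lesssim\sqrt N\,\omega_N=\Theta E^{1/2}.\tag{7}$$

Start the kicked flow at $(0,y)$, and define a function of $y\in B$ by

$$W(\sigma,t)=\mathbb E\,w(Z_t^\sigma)+\int_0^t\psi_c\circ\varphi_{t'}\,dt'.$$

Fix a neighborhood $B'\Subset B$ of $0$, and put

$$\|G\|_*=\sup\Big\{\Big|\int G\vartheta\Big|:\ \operatorname{supp}\vartheta\subset B',\ \|\vartheta\|_2+\epsilon^s\|\vartheta\|_{H^s}\le1\Big\}\le\|G\|_{L^2(B)}.$$

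**Lemma 7.**

*(a) If $\min_j\rho_j\gtrsim\epsilon$, then $\|W(\sigma,t+1)-W(\sigma,t)\|_*\lessapprox\omega_N\epsilon^{-s}\mathcal V^{-1/2}$.*

*(b) Let $\sigma'$ be $\sigma$ with $\sigma_i$ increased by one. If $\sigma'$ is still nondecreasing and bounded by $t$, then*

$$\|W(\sigma',t)-W(\sigma,t)\|_{L^2(B)}\lessapprox\rho_i^2\,\mathcal V^{-1/2}\|w\|_{H^2}.$$

*Proof.* (a) No kick occurs after time $t$, so the difference equals $\int_0^1\mathbb E\,r(X_\theta Z_t^\sigma)\,d\theta$. Its integral against $\vartheta$ is $\int_0^1\langle h,r\circ X_\theta\rangle\,d\theta$, where

$$h(x,\varphi_ty)=\mathcal V^{-1}q(x/\rho,y)\,\vartheta(y)\,|\det D\varphi_t(y)|^{-1}.$$

Lemma 6(b) and (6) give $\|h\|_{H^s}\lessapprox\mathcal V^{-1/2}(\epsilon^{-s}\|\vartheta\|_2+\|\vartheta\|_{H^s})$. For integer $s$ this is the Leibniz rule, and the general case follows by interpolation. Pushing $h$ forward by $X_\theta$, $0\le\theta\le1$, preserves this bound and keeps the support in $K$. Now apply Lemma 3(b).

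(b) By density we may take $w$ smooth. Multiply the extra kick by $\theta\in[-1,1]$, and call the final state $Z(\theta)$. The function $\theta\mapsto\mathbb E\,w(Z(\theta))$ is even. It therefore suffices to bound its second derivative,

$$\mathbb E\big[D^2w(\partial_\theta Z,\partial_\theta Z)+\nabla w\cdot\partial_\theta^2Z\big].$$

Only the blocks $j\ge i$ depend on $\theta$. They have $\lambda_j\ge\lambda_i$, so (5), (6) and induction on $j$ give $|\partial_\theta x_j(t')|\lessapprox e^{-\lambda_i(t'-\sigma_i)}$.

The second variation of $x_j$ is forced by the second variations of slower blocks and by $D_x^2P_j(\partial_\theta x,\partial_\theta x)$. By the weight condition, the last term vanishes unless $\lambda_j\ge2\lambda_i$. Thus $\partial_\theta^2x_j=0$ when $\lambda_j<2\lambda_i$. For the remaining $j$, induction gives $|\partial_\theta^2x_j(t')|\lessapprox e^{-2\lambda_i(t'-\sigma_i)}$.

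The second derivative is therefore $\lessapprox\rho_i^2\,\mathbb E\,G(Z(\theta))$, where $G=|D^2w|+|\nabla w|$. Jensen's inequality, Lemma 6(b) and (6) give $\int_B|\mathbb E\,G(Z(\theta))|^2\,dy\lessapprox\mathcal V^{-1}\|G\|_2^2$. □

Take $\tau_j$ from Lemma 4 and put $\tau_{J+1}=0$. Let $n_0=\lceil4T/\lambda_1\rceil$ and $G_l=\lceil(\tau_l-\tau_{l+1})T\rceil$. Writing $\sigma_{J+1}=t$, call $(\sigma,t)$ *admissible* if

$$\sigma_1\in\{n_0,n_0+1\},\qquad0\le\sigma_{l+1}-\sigma_l\le G_l\quad(1\le l\le J).$$

**Lemma 8.** *Any two admissible pairs satisfy $\|W(\sigma,t)-W(\sigma',t')\|_*\lessapprox\Theta$.*

*Proof.* We prove the bound for pairs that share $\sigma_1,\dots,\sigma_{i-1}$, by downward induction on $i=J+1,\dots,1$.

An admissible pair has $t-\sigma_j\le\tau_jT+O(1)$. By Lemma 4, $\rho_j\gtrsim\epsilon$ and $\mathcal V\gtrsim\epsilon^{D_H}$. The case $i=J+1$ follows from $O(T)$ applications of Lemma 7(a).

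Suppose the claim holds for $i+1$. Up to errors $\lessapprox\Theta$, the function $W$ then depends only on $\sigma_1,\dots,\sigma_i$. There are $O(T)$ possible values of $\sigma_i$. It suffices to compare two consecutive values, and we may choose the later entries freely.

Let $t_i^*$ attain the maximum in (4). Choose the later entries as follows.

1. Set $\sigma_{l+1}=\sigma_l+G_l$ for $l\ge i$.
2. Pick an integer $t\in[\sigma_i+1,\sigma_{J+1}]$ with $t-\sigma_i=(\tau_i-t_i^*)T+O(1)$.
3. Replace each $\sigma_l$ with $l>i$ by $\min(\sigma_l,t)$.

The resulting pair is admissible, and it remains so when $\sigma_i$ is raised to the next value. Moreover $t-\sigma_j\le(\tau_j-t_i^*)_+T+O(1)$ for all $j$, with equality up to $O(1)$ for $j=i$. By (4), $\rho_i^{-4}\mathcal V\gtrsim E$. Lemma 7(b) and (7) bound the change in $W$ by $e^{o(T)}\Theta$. □

*Proof of the lower bound in Theorem 1.* Let $W_n$ denote $W(\sigma,t)$ with all entries equal to $n$. In this case every $\rho_j$ equals $1$. Lemma 8 gives $\|W_{n_0+1}-W_{n_0}\|_*\lessapprox\Theta$. Lemma 6(b), (6) and (7) give $\|W_{n_0}\|_{H^2(B)}\lessapprox\Theta E^{1/2}$.

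The functions $W_{n_0+1}$ and $\mathcal T_1W_{n_0}$ differ only through the kicks at time $1$. Scale these kicks from $0$ to their full size. The final position moves at speed $O(e^{-\lambda_1n_0/2})=O(\epsilon^2)$, and its density remains $\lessapprox1$. Hence

$$\|W_{n_0+1}-\mathcal T_1W_{n_0}\|_{L^2(B)}\lessapprox\epsilon^2\|w\|_{H^1}\lesssim\Theta.$$

By (3), the function $w_c=\int_0^1\mathcal T_tW_{n_0}\,dt$ and its defect $r_c=\psi_c-c\cdot\nabla w_c$ satisfy

$$\|w_c\|_{H^2(B)}\lessapprox\Theta E^{1/2},\qquad\|r_c\|_*\lessapprox\Theta.$$

It remains to pass from $\|\cdot\|_*$ to $L^2$. Let $\mathcal J$ be convolution with an even, compactly supported mollifier $j_\epsilon$ of width $\epsilon$. Fix a neighborhood $B''\Subset B'$ of $0$. By duality, $\|\mathcal Jr_c\|_{L^2(B'')}\lesssim\|r_c\|_*$. Also

$$\psi_c-c\cdot\nabla\mathcal Jw_c=\mathcal Jr_c+(\psi_c-\mathcal J\psi_c)+[\mathcal J,c\cdot\nabla]w_c.$$

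The middle term is $O(\epsilon^2)$. As in Friedrichs' lemma, evenness lets us write the commutator as

$$-\int j_\epsilon(z)\,Dc(y)z\cdot\big(\nabla w_c(y-z)-\nabla w_c(y)\big)\,dz+O(\epsilon^2)\,\big(j_\epsilon*|\nabla w_c|\big)(y).$$

Its $L^2$ norm is $O(\epsilon^2\|w_c\|_{H^2})$, which is $\lessapprox\Theta$. Using $\mathcal Jw_c$ in (2) on $B''$, we obtain

$$F(E)\lessapprox E\Theta^2=N\omega_N^2.$$

Lemma 3(c) gives both lower bounds. □

## 6 The upper bound

Assume first that $D_H<4$, and abbreviate $F=F(E)$. Take a near minimizer in (2) and average it as in (3). The two expressions for the new defect in (3) show that we obtain $w_c$ and $r_c=\psi_c-c\cdot\nabla w_c$ with

$$\|w_c\|_{H^2}^2+\|r_c\|_{H^2}^2+E\|r_c\|_2^2\lesssim F.\tag{8}$$

Let $\chi(x)=\prod_j\chi_j(x_j/\epsilon^{\lambda_j\tau_j})$, where each $\chi_j\in C_c^\infty$ equals $1$ near $0$. Choose $\chi_J$ with vanishing moments of orders $0,\dots,\lceil s\rceil$. By Lemma 6(a), $\chi\circ X_{2\tau_1T}=1$ on $O\times B$ for large $N$. Therefore

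$$w=w_c(y)+\int_0^{2\tau_1T}\big[r_c(y)(1-\chi(x))\big]\circ X_t\,dt$$

has defect exactly $r_c(y)\chi(x)$.

*Bias.* The width of $\chi$ in $x_J$ is $\epsilon$, and its support has volume $O(\epsilon^{D_H})$. Plancherel's identity in $x_J$ and the vanishing moments give, as in [8, Lemma 19],

$$|\langle h,r_c\chi\rangle|\lesssim\epsilon^{s+D_H/2}\|r_c\|_2\|h\|_{H^s}\lesssim(F/N)^{1/2}\|h\|_{H^s}.$$

*Energy.* Fix $t$, and put

$$\ell_j=e^{-\lambda_j(\tau_jT-t)_+},\qquad\ell=\min_j\ell_j,\qquad v=\prod_j\ell_j^{m_j}.$$

By (4), $\ell^{-4}v\le E$. Since $v\le1$, this gives $\ell^{-2i}v\le E^{i/2}$ for $i=1,2$.

Apply Lemma 6(a) with $\sigma_j=t-\tau_jT$. A derivative of $\chi\circ X_t$ of total order at most two, with $i$ derivatives in $x$, is $\lessapprox\ell^{-i}$. For each $y$ it is supported in a subset of $O$ of measure $\lessapprox v$.

Together with (6), this bounds the squared $L^2$ norm of the corresponding derivative of the integrand by $e^{o(T)}E^{i/2}\|r_c\|_{H^{2-i}}^2$, for $i=0,1,2$. By (8) and interpolation, each of these bounds is $\lessapprox F$. Integrating over $t$ gives $\|w\|_{H^2}^2\lessapprox F$. Lemma 3(a) now gives $N\mathcal R_N^2\lessapprox F$.

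If $D_H=4$, choose $l$ with $Q_l\ge4\lambda_l$. Use the same construction with $w_c=0$ and $r_c=\psi_c$. Let $\chi$ depend only on $x_1,\dots,x_l$, with $\tau_1=\dots=\tau_l=\tau$. Then $\ell^{-4}v\le1$, so $\|w\|_{H^2}\lessapprox1$. The defect has $L^2$ norm $O(\epsilon^{Q_l\tau/2})$, which is $O(N^{-1/2})$ for a large fixed $\tau$. This completes the proof of Theorem 1. □

## 7 The problem on the center manifold

The next lemma is uniform in $c$, as Part II will require.

**Lemma 9.** *Let $p\ge3$. Suppose that $c_0\le|c^{(p-1)}|\le C_0$ and $\|\psi_c\|_{C^1}\le C_0$ on a compact interval $I$, where $c_0>0$. For $0<\rho<1$ there are $\theta\in C^\infty(\mathbb R)$ and $w_c$ with*

$$cw_c'=(1-\theta)\psi_c\ \text{ on }I,\qquad\|w_c\|_{H^2(I)}\lesssim\rho^{1/2-p}.$$

*The function $\theta$ is supported in at most $p^2$ intervals of length $4\rho$, and $|\theta^{(j)}|\lesssim_j\rho^{-j}$. The constants depend only on $p$, $c_0$, $C_0$ and $I$.*

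*Proof.* Let $\mathcal Z$ consist of the endpoints of $I$ and the zeros of $c,c',\dots,c^{(p-2)}$. By Rolle's theorem it has at most $p^2$ points. Put $\delta(y)=\operatorname{dist}(y,\mathcal Z)$.

On the interval of radius $\delta(y)/2$ about $y\notin\mathcal Z$, neither $c^{(j)}$ nor $c^{(j+1)}$ changes sign, for $j\le p-2$. Hence $|c^{(j)}(y)|$ is at least $\delta(y)/2$ times the minimum of $|c^{(j+1)}|$ there. Downward induction on $j$ gives $|c|\gtrsim\delta^{p-1}$.

On one of the two intervals of length $\delta(y)$ with endpoint $y$, monotonicity gives $|c|\le|c(y)|$. The interpolation inequality on that interval gives

$$\delta(y)|c'(y)|\lesssim|c(y)|+C_0\delta(y)^{p-1}\lesssim|c(y)|.$$

Take $\theta=1$ on $\{\delta\le\rho\}$ and $\theta=0$ on $\{\delta\ge2\rho\}$. Let $w_c$ be the primitive of $(1-\theta)\psi_c/c$ that vanishes at an endpoint. Then $|w_c'|+|w_c''|\lesssim\delta^{-p}\mathbf 1_{\{\delta\ge\rho\}}$, and integration gives the bound. □

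*Proof of Corollary 2.* Near $z_0$, in any chart that straightens the center manifold,

$$|b|\asymp|x|+|c(y)|.\tag{9}$$

In the splitting coordinates, $|b|\asymp|x|+|\nabla U|$. The set $\{x=0\}$ of those coordinates is a graph over $\ker H$. Evaluating (9) on it shows that $U=O(|y|^p)$ implies $c=O(|y|^{p-1})$. If $k=1$ and the order is exactly $p$, then also $|b(z)|\gtrsim|z-z_0|^{p-1}$, so $|c|\asymp|y|^{p-1}$.

For (b), use a center manifold of class at least $C^{p+2}$. Let $q_\rho=\rho^{-k}q(\cdot/\rho)$, where $q\in C_c^\infty$ has mass one and vanishing moments of orders $1,\dots,p$. Then $\int q_\rho c=O(\rho^{p+1})$. Subtracting the local mean of $\nabla w$ and using Poincaré's inequality gives

$$\Big|\int q_\rho\,c\cdot\nabla w\Big|\lesssim\rho^{p-k/2}\|w\|_{H^2}.$$

Since $\int q_\rho\psi_c\to\psi(z_0)\ne0$, we get, for small $\rho$,

$$1\lesssim\rho^{-k/2}\big(\rho^p\|w\|_{H^2}+\|\psi_c-c\cdot\nabla w\|_2\big).$$

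The choice $\rho=t^{-1/(2p)}$ gives $F(t)\gtrsim t^{1-k/(2p)}$.

When $k=1$ and the order is exactly $p$, Lemma 9 gives the matching bound $F(t)\lesssim\rho^{1-2p}+t\rho$. In the radial case with $k\ge2$ we have $c=|y|^{p-2}y$. Then [8, Lemma 10] with $s=0$ provides certificates with $L^2$ defect $O(\rho^{k/2})$ and squared $H^2$ norm $O(\rho^{k-2p}+\log(1/\rho))$. Theorem 1 now gives (b).

For (a), use $F(t)\lesssim t$. This bound is sharp when $k=0$. If $U$ is flat, let $p\to\infty$ in the lower bound of (b).

For (c), note that Lemma 4 applies when $d\le3$. If $Q_J\le4\lambda_1$, then (1) gives $n_j=m_j$. Conversely, $D_H=d$ forces $\lambda_1\tau_1=1$. The maximum in (4) for $i=1$ is then attained at $t=0$, so the slope $Q_J-4\lambda_1$ there is at most zero. □

# Part II. Exact rates in the plane

In this part the critical point need not be a minimum. We remove the factor $N^{o(1)}$ and prove the matching nonlinear upper bound. A perturbation of the conductivity may split the critical point or remove it, so the certificate must be uniform over all nearby fields.

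## 8 Setting and result

Let $d=2$, with $g>0$ and $\psi(z_0)\ne0$ as before. Assume that $u_0=u_0(z_0)+x^2\pm y^p$ in some smooth coordinates at $z_0$, for an integer $p\ge3$.

Every such type occurs. Take $f_0=1$ and $u_0=x^2+\delta(\pm y^p+y^{2p})-L$ on the domain $\{u_0<0\}$, with $\delta>0$ small and $L$ large.

**Theorem 10.** *There is a neighborhood $\mathcal U$ of $z_0$ with the following property. Let $K\subset\mathcal U$ be compact with $z_0\in\operatorname{int}K$, and put $D=1+3/(2p)$.*

*(a) For every $s\ge0$ and $\eta>0$, $\ \mathcal R_N\asymp N^{-(2s+D)/(4s+8)}$.*

*(b) For $s>p+4$ and every sufficiently small fixed $\eta>0$, $\ \mathcal R_N^{\rm nl}\asymp N^{-(2s+D)/(4s+8)}$.*

Thus $D=3/2$ at a cubic saddle-node and $D=11/8$ at a quartic minimum or saddle. By comparison, every nondegenerate planar minimum has $D_H>7/4$.

Keep $\epsilon=N^{-1/(2s+4)}$ and $T=\log(1/\epsilon)$, and put $\rho=\epsilon^{3/(2p)}$. Then

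$$\rho^p=\epsilon^{3/2},\qquad\epsilon\le\rho^2,\qquad\epsilon^{s+1/2}\rho^{1/2}=N^{-(2s+D)/(4s+8)}.\tag{10}$$

## 9 Uniform coordinates

Use orthonormal coordinates $(x,y)$ centered at $z_0$ in which $H=\operatorname{diag}(\lambda,0)$. Fix an integer $\nu\ge p+3$.

After a fixed dilation, every field $\tilde b$ sufficiently close to $b$ in $C^\nu$ agrees near $0$ with $\lambda x\partial_x+n$, where $\|n\|_{C^\nu(\mathbb R^2)}$ is as small as we wish. We obtain $n$ with a fixed cutoff and extend it periodically in $y$. The dilation affects only constants.

The line $\{x=0\}$ is normally hyperbolic to every order for $\lambda x\partial_x$. By persistence of such manifolds [2, Theorem 4.1], the perturbed field has an invariant graph $x=\Gamma(y)$. The function $\Gamma$ is small in $C^{\nu-1}$ and depends continuously on $n$ in that norm.

In the coordinates $\xi=x-\Gamma(y)$ and $y$, the field equals $aV$, where

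$$a=\lambda+\int_0^1(\partial_xn_1-\Gamma'\partial_xn_2)(\Gamma+t\xi,y)\,dt,\qquad V=\xi\partial_\xi+\frac{n_2}{a}\,\partial_y.$$

Write $n_2/a=c(y)+\xi G(\xi,y)$. Then $a-\lambda$ and $c$ are small in $C^{\nu-2}$, and $G$ is small in $C^{\nu-3}$.

For $b$ itself, $\Gamma(0)=0$, and the argument following (9) shows that $c$ vanishes at $0$ to order exactly $p-1$. By continuity there is a fixed interval $I$ about $0$ on which $c_0\le|c^{(p-1)}|\le C_0$ for all $\tilde b$ near $b$.

Let $(e^{-t}\xi,y_t)$ be the flow of $-V$, and let $\varphi_t$ be the flow of $-c$. Define

$$\pi=\lim_{t\to\infty}\varphi_{-t}(y_t)=y-\xi\int_0^\infty e^{-t}\,\varphi_{-t}'(y_t)\,G(e^{-t}\xi,y_t)\,dt.$$

For small $n$, the derivatives of $y_t$ and $\varphi_{\pm t}$ of orders $1,\dots,\nu-2$ grow at an arbitrarily small exponential rate. We may thus assume that they are $O(e^{t/10})$, and that the integral converges in $C^{\nu-3}$ on $\{|\xi|\le1\}$ with uniform bounds.

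Since $\pi(0,y)=y$, the pair $(\xi,\pi)$ is a chart on a fixed strip $|\xi|<\xi_0$. It has uniform $C^{\nu-3}$ bounds, and the defining limit gives

$$V=\xi\partial_\xi+c(\pi)\partial_\pi.\tag{11}$$

For $\nu=p+3$, choose $\mathcal U\Subset\Omega$ so small that, for all $\tilde b$ near $b$, it lies in $\{|\xi|<\xi_0,\ \pi\in I\}$ and $\tilde b=aV$ on it.

## 10 An explicit alternative

Use (11) for $b$, with $\nu\ge s+p+5$. Like the transit alternatives of [8, §17], our perturbation is transported by the flow, so that its divergence appears only at the two ends.

Let $\beta(\xi)$ be a smooth even probability density with small support, and put $\beta_t(\xi)=e^t\beta(e^t\xi)$. Choose $q(\pi)=\rho^{-1}(q^0+\kappa q^1)(\pi/\rho)$ with

$$\int q=1,\qquad\int cq=0.$$

Here $q^0,q^1\in C_c^\infty$ are fixed, with $\int q^0=1$, $\int q^1=0$ and $\int y^{p-1}q^1=1$. The number $\kappa$ stays bounded, because $\rho^{1-p}c(\rho y)$ tends to a nonzero multiple of $y^{p-1}$.

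Let $q_t$ be the push-forward of $q$ by $\varphi_t$. On bounded sets the rescaled field $c(\rho y)/\rho$ is $O(\rho^{p-2})$ in $C^{\nu-2}$, and $T\rho^{p-2}\to0$. Hence, for $0\le t\le T$, the function $q_t$ remains a bump of width $\rho$ with uniform rescaled bounds, and $\|\partial_tq_t\|_1\lesssim\rho^{p-2}$.

Define

$$h_0=\beta\otimes q+\int_0^T\partial_t\beta_t\otimes q_t\,dt=\beta_T\otimes q_T-\int_0^T\beta_t\otimes\partial_tq_t\,dt.$$

The first expression gives $\|h_0\|_{H^s}\lesssim\epsilon^{-s-1/2}\rho^{-1/2}$. The second shows that $h_0$ converges weakly to the unit point mass at $0$.

Since $\partial_t\beta_t=(\xi\beta_t)'$ and $\partial_tq_t=(cq_t)'$, we have

$$\operatorname{div}\big((\partial_t\beta_t\otimes q_t)V\big)=\partial_t(\partial_t\beta_t\otimes q_t).$$

The integral therefore telescopes:

$$\operatorname{div}(h_0V)=\beta\otimes(cq)'+(\xi\beta_T)'\otimes q_T.$$

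Both $cq$ and $\xi\beta_T$ have mean zero. So the two terms are second derivatives of compactly supported functions, whose $L^2$ norms are $O(\rho^{p-1/2})$ and $O(\epsilon^{3/2}\rho^{-1/2})$. These orders agree by (10).

Define $h$ on $\Omega$ by

$$\langle h,\phi\rangle=\epsilon^{s+1/2}\rho^{1/2}\int h_0\,\frac\phi a\,d\xi\,d\pi.$$

For large $N$ it is supported in $K$, and $\|h\|_{H^s}\lesssim1$. The divergence formula gives $|\langle h,b\cdot\nabla w\rangle|\lesssim\epsilon^{s+2}\|w\|_{H^2}$, so $\|Ah\|_2\lesssim N^{-1/2}$. Finally $|\langle h,\psi\rangle|\asymp\epsilon^{s+1/2}\rho^{1/2}$, because $\psi(z_0)\ne0$. Lemma 3(c) and (10) give both lower bounds in Theorem 10.

## 11 A uniform certificate and the nonlinear risk

**Proposition 11.** *For every $\tilde b$ sufficiently close to $b$ in $C^{p+3}$, there is $w\in H^2(\Omega)$ with compact support such that*

$$\|w\|_{H^2}\lesssim\epsilon^{-3/2}\rho^{1/2},\qquad|\langle h,\psi-\tilde b\cdot\nabla w\rangle|\lesssim\epsilon^{s+1/2}\rho^{1/2}\|h\|_{H^s}$$

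*for all $h$ supported in $K$. The constants are uniform in $\tilde b$.*

*Proof.* Use Section 9 with $\nu=p+3$. Let $\psi_c$ be the restriction of $\psi/a$ to $\{\xi=0\}$, and take $\theta$ and $w_c$ from Lemma 9. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$ and have vanishing moments of orders $0,\dots,\lceil s\rceil$. We prescribe the defect

$$r(x,y)=\theta(y)\,\psi(\Gamma(y),y)\,\chi\Big(\frac{x-\Gamma(y)}\epsilon\Big).$$

Its moments vanish on each straight line $y=\text{const}$. Plancherel's identity in $x$ and Cauchy–Schwarz in $y$ give the stated bound on $\langle h,r\rangle$. This step uses no smoothness of $\Gamma$.

In the chart $(\xi,\pi)$ put $\phi=(\psi-r)/a$, so that $\phi(0,\cdot)=(1-\theta)\psi_c$. Define

$$w=w_c(\pi)+\int_0^\infty\big[\phi(e^{-t}\xi,\varphi_t\pi)-\phi(0,\varphi_t\pi)\big]\,dt.$$

By (11), $Vw=\phi$. Hence $\tilde b\cdot\nabla w=\psi-r$ on $\mathcal U$.

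Lemma 9 and (10) bound $\|w_c\|_{H^2}$ as required. The part of the integral coming from $\psi/a$ is bounded in $C^2$, because $\psi/a$ is bounded in $C^3$ and the difference gains a factor $e^{-t}$.

For the remaining part, $|\partial_\xi^i\partial_\pi^j(r/a)|\lesssim\epsilon^{-i}\rho^{-j}$ when $i+j\le3$. On the support of $r$ we have $|\xi|\lesssim\epsilon$, and $\pi$ lies in a set of measure $O(\rho)$. Put $\ell=\epsilon e^t$, and consider derivatives of the integrand of total order at most two.

- A derivative with $i\ge1$ derivatives in $\xi$ and $j$ in $\pi$ is $O(e^{t/5}\ell^{-i}\rho^{-j})$, on a set of area $O(e^{t/10}\ell\rho)$.
- A derivative with none in $\xi$ is $O(e^{t/5}\min\{1,\ell^{-1}\}\rho^{-2})$, on a set of area $O(e^{t/10}\rho)$.

The $H^2$ norm of this part of the integrand is therefore at most

$$Ce^{t/4}\big(\ell^{-3/2}\rho^{1/2}+\ell^{-1/2}\rho^{-3/2}\big).$$

Its integral over $t\ge0$ is $O(\epsilon^{-3/2}\rho^{1/2}+\epsilon^{-1/2}\rho^{-3/2})$. The first term dominates because $\epsilon\le\rho^2$. Finally, multiply $w$ by a fixed cutoff that is supported in $\mathcal U$ and equals $1$ near $K$. □

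*Proof of the upper bounds in Theorem 10.* Part (a) follows from Proposition 11, Lemma 3(a) and $N^{-1/2}=\epsilon^{s+2}$.

For (b) we use the one-step estimator of [4, §4.3]. As in [8, §20.3], we compare its remainder with its noise.

Since $H^s$ is an algebra, a Neumann series gives $\|u_f-u_0\|_{H^{s+1}}\lesssim\eta$ on the class. For $s>p+4$ and small $\eta$, Proposition 11 therefore applies to every $\nabla u_f$.

Split the observation into independent copies $Y_1,Y_2$ with noise level $\sqrt{2/N}$. From $Y_1$, form a standard rate-optimal estimator of a function in an $H^{s+1}$ ball. Choose $\hat f$ from a countable dense subset of the class so that $u_{\hat f}$ is nearest to this estimator in $L^2$, up to $N^{-1}$. Put $h=f-\hat f$ and $v=u_f-u_{\hat f}$. Then $\mathbb E\|v\|_2^2\lesssim N^{-(s+1)/(s+2)}$, and interpolation gives

$$\mathbb E\|v\|_{H^2}^2\lesssim N^{-(s-1)/(s+2)}\le N^{-1/2}.\tag{12}$$

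We also need the classical stability estimate for positive sources [7, 6]. Test $\operatorname{div}(h\nabla u_f)=-L_{\hat f}v$ against $he^{-\Lambda u_f}$:

$$\tfrac12\int h^2\big(\Delta u_f+\Lambda|\nabla u_f|^2\big)e^{-\Lambda u_f}=-\int he^{-\Lambda u_f}L_{\hat f}v.$$

Since $f\Delta u_f=g-\nabla f\cdot\nabla u_f$, the bracket has a uniform positive lower bound for a large constant $\Lambda$. Thus $\|h\|_2\lesssim\|v\|_{H^2}$.

Let $w$ be the certificate of Proposition 11 for $\nabla u_{\hat f}$, and let $r$ be its defect. Estimate $\langle f,\psi\rangle$ by

$$\langle\hat f,\psi\rangle+\langle Y_2-u_{\hat f},L_{\hat f}w\rangle.$$

Given $Y_1$, the standard deviation is $O(N^{-1/2}\|w\|_{H^2})$, and the bias is

$$-\langle h,r\rangle+\int h\,\nabla v\cdot\nabla w.$$

The first term is $O(\epsilon^{s+1/2}\rho^{1/2})$, since $h\in\mathcal H_s(K,2\eta)$. In the plane, the second is at most

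$$\|h\|_2\|\nabla v\|_4\|\nabla w\|_4\lesssim\|v\|_{H^2}^2\,\epsilon^{-3/2}\rho^{1/2}.$$

By (12), its expectation is $O(N^{-1/2}\epsilon^{-3/2}\rho^{1/2})$. All three contributions are thus $O(\epsilon^{s+1/2}\rho^{1/2})$, uniformly over the class. Conditioning on the original observation removes the randomization without increasing the risk. □
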